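# A Short Proof of the Equivalence Between Asymptotic No Regret and Convergence to Bayes Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys, Magnolfi and Roncoroni (2020) study the repeated play of a finite incomplete information game in which the payoff state follows an irreducible Markov chain and signals are drawn afresh given the current state. Their main theorem says that internal (external) regrets are asymptotically at most ε if and only if the empirical distribution of play approaches the set of Bayes (coarse) correlated ε-equilibria. I give a short proof that quotes no limit theorem. The proof replaces consistency with the prior by equivalent one-period balance equations, whose errors average out by a second-moment bound. A single comparison between two continuous functions then gives both directions for both notions of regret. The equivalence holds path by path outside one null set, and aperiodicity is not needed.

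**Keywords:** No Regret; Bayes (Coarse) Correlated Equilibrium; Incomplete Information; Markov Chains.

**JEL Classification:** C72; C73.

## 1 Introduction

An analyst who watches players learn would like to know which static restrictions their behavior must eventually satisfy. Theorem 1 of Lomys, Magnolfi and Roncoroni (2020; hereafter, LMR) answers this question for finite games with an irreducible Markov state and freshly drawn signals. Small long-run regret is equivalent to convergence of the empirical distribution to the set of approximate Bayes correlated equilibria, or to its coarse counterpart. LMR build their estimation method on this result.

An equilibrium must be obedient, and it must be consistent with the prior. Obedience is regret written in terms of frequencies, so all the probability in the theorem concerns consistency. LMR establish consistency by computing limiting frequencies. They pass to a convergent subsequence and factor each frequency into a conditional and a marginal one. Recurrence shows that each state is visited infinitely often. The strong law of large numbers, applied along those random visit times, handles the conditional frequency, and the ergodic theorem for Markov chains handles the marginal one.

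I show that none of these limits has to be computed. A distribution is consistent exactly when it satisfies two sets of linear equations: each state is entered as often as it is left, and signals occur in the right proportions at each state. Along a path of play, the error in each equation is, up to a boundary term, an average of bounded and uncorrelated forecast errors. Such averages vanish for elementary reasons. What remains of the total violation of the equilibrium conditions is the regret in excess of ε. Finally, by compactness, the total violation tends to zero exactly when the distance to the equilibrium set does.

Compactness is already used in LMR's argument. The saving comes from letting it also do the work of the ergodic theorem. Recurrence, visit times, ratios of frequencies, and the separate treatment of four implications all disappear.

**Related Literature.** The theorem is due to LMR. Later versions of their project (Lomys, Magnolfi and Roncoroni (2021) and Lomys and Magnolfi (2024)) contain convergence results of the same kind. I have not examined the proofs in those versions, and my comparisons refer to the 2020 text. The closest earlier argument is Lemma 10 of Hartline, Syrgkanis and Tardos (2015). It treats independent private values and a different equilibrium notion, and it also works with conditional frequencies along random sets of periods. Fujii (2023) and D'Andrea and Light (2026) connect other notions of regret to other equilibrium concepts for Bayesian and stochastic games.

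The individual tools below are classical. Reading regrets as obedience constraints on the empirical distribution goes back to Foster and Vohra (1997) and Hart and Mas-Colell (2000). The latter prove the complete information equivalence by compactness; see Hartline (2026) for a recent survey. Deriving a Markov chain law of large numbers from martingale differences and uniqueness of the stationary distribution is the idea of Breiman (1960). The second-moment argument along perfect squares is due to Rajchman (1932). The inequality behind the rate in Section 4.2 is a case of the error bound of Hoffman (1952). My contribution is to combine these ideas by writing the balance equations into the description of the equilibrium set. Each tool is proved where it is used.

**Road Map.** Section 2 sets out the game and the two notions of regret. Section 3 defines the equilibrium sets and proves the theorem. Section 4 compares the two proofs and gives a rate of convergence, and Section 5 concludes. The rate is proved in Appendix A, on which the main theorem does not depend.

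## 2 Model

### 2.1 Basic Setup

**One-Shot Game.** There are finitely many players and a finite set $\Theta$ of payoff states. Player $i$ has a finite action set $A_i$, a finite signal set $T_i$, and a payoff function $u_i\colon A\times\Theta\to\mathbb R$, where $A:=\prod_i A_i$ and $T:=\prod_i T_i$. The prior $\psi\in\Delta(\Theta)$ has full support, and $\pi(\cdot\mid\theta)\in\Delta(T)$ is the distribution of signals in state $\theta$. Player $i$'s gain from switching to action $k\in A_i$ is

$$\gamma_i(k,a,\theta):=u_i\big((k,a_{-i}),\theta\big)-u_i(a,\theta).$$

Write $X:=A\times T\times\Theta$ and $y^+:=\max\{y,0\}$.

**Repeated Game.** Play is a sequence of $X$-valued random variables $x^n=(a^n,t^n,\theta^n)$, $n\ge1$.

**Assumption 1.** *There is an irreducible transition matrix $P$ on $\Theta$, with $\psi P=\psi$, such that for all $n\ge 1$, $\theta'\in\Theta$, and $t'\in T$:*

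*(i)* $\Pr(\theta^{n+1}=\theta'\mid\theta^1,\dots,\theta^n)=P(\theta^n,\theta')$;

*(ii)* $\Pr(t^n=t'\mid\theta^1,\dots,\theta^n,t^1,\dots,t^{n-1})=\pi(t'\mid\theta^n)$.

**Remark 1.** Part (i) says that the state is a Markov chain. Part (ii) says that each signal profile is a fresh draw given the current state. The initial distribution and the actions are unrestricted. LMR also require aperiodicity and full support of $\pi$, and they specify what players observe. None of this is used here. A perfectly persistent state $\theta$ is covered by taking $\Theta=\{\theta\}$.

### 2.2 Regrets

**Definition 1 (Internal and External Regret).** *For a player $i$, a signal $s\in T_i$, and actions $j,k\in A_i$, let*

$$R_i^{int}(j,k,s,N):=\Big(\frac1N\sum_{n=1}^N\gamma_i(k,a^n,\theta^n)\,\mathbb 1\{t_i^n=s,\ a_i^n=j\}\Big)^+,$$

$$R_i^{ext}(k,s,N):=\Big(\frac1N\sum_{n=1}^N\gamma_i(k,a^n,\theta^n)\,\mathbb 1\{t_i^n=s\}\Big)^+.$$

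These are LMR's regrets, with the realized payoff subtracted from the counterfactual payoff period by period.

**Definition 2 (Asymptotic ε-Regret).** *Let $\varepsilon\ge0$. A path of play has asymptotic ε-internal regret (ε-AIR) if $\limsup_N R_i^{int}(j,k,s,N)\le\varepsilon$ for all $i,s,j,k$. It has asymptotic ε-external regret (ε-AER) if $\limsup_N R_i^{ext}(k,s,N)\le\varepsilon$ for all $i,s,k$.*

## 3 Equilibrium Sets and Asymptotic ε-Regret

### 3.1 Equilibrium Notions

**Definition 3 (Consistency and Obedience).** *A distribution $\nu\in\Delta(X)$ is:*

*(i) Consistent if $\sum_a\nu(a,t,\theta)=\psi(\theta)\pi(t\mid\theta)$ for all $t,\theta$.*

*(ii) ε-obedient if, for all $i$, $s\in T_i$, and $j,k\in A_i$,*

$$\sum_{a,t,\theta}\gamma_i(k,a,\theta)\,\mathbb 1\{t_i=s,\ a_i=j\}\,\nu(a,t,\theta)\le\varepsilon.$$

*(iii) Coarsely ε-obedient if, for all $i$, $s\in T_i$, and $k\in A_i$,*

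$$\sum_{a,t,\theta}\gamma_i(k,a,\theta)\,\mathbb 1\{t_i=s\}\,\nu(a,t,\theta)\le\varepsilon.$$

The distributions satisfying (i) and (ii) form the set $BCE(\varepsilon)$ of *Bayes correlated ε-equilibria*. The case $\varepsilon=0$ is the notion of Bergemann and Morris (2016). The distributions satisfying (i) and (iii) form the set $BCCE(\varepsilon)$ of *Bayes coarse correlated ε-equilibria*.

### 3.2 The Convergence Theorem

**Definition 4 (Empirical Distribution and Convergence).** *Let $Z^N(x):=\frac1N\sum_{n=1}^N\mathbb 1\{x^n=x\}$ for $x\in X$. The sequence $(Z^N)$ converges to a set $\mathcal E\subseteq\Delta(X)$ if $d(Z^N,\mathcal E)\to0$, where $d(\nu,\mathcal E):=\inf_{\mu\in\mathcal E}\|\nu-\mu\|_1$.*

I set $d(\nu,\emptyset):=1$, so that the argument does not rely on the existence of equilibria.

**Theorem 1 (Lomys, Magnolfi and Roncoroni; Pathwise Form).** *Under Assumption 1, there is an event of probability one on which the following hold for every $\varepsilon\ge0$:*

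*(i) Play has ε-AIR if and only if $(Z^N)$ converges to $BCE(\varepsilon)$.*

*(ii) Play has ε-AER if and only if $(Z^N)$ converges to $BCCE(\varepsilon)$.*

*In particular, in each part, the regret condition holds almost surely if and only if the convergence holds almost surely.*

The last sentence is LMR's Theorem 1.

**Proof.** For $f\colon X\to\mathbb R$ and $\nu\in\Delta(X)$, write $\nu[f]:=\sum_x f(x)\nu(x)$. Thus $Z^N[f]=\frac1N\sum_{n=1}^N f(x^n)$.

*Balance.* Let $\mathcal H$ be the finite family of functions

$$b_{\theta'}(a,t,\theta):=\mathbb 1\{\theta=\theta'\}-P(\theta,\theta'),$$

$$c_{t',\theta'}(a,t,\theta):=\mathbb 1\{\theta=\theta'\}\big(\mathbb 1\{t=t'\}-\pi(t'\mid\theta')\big),$$

for $\theta'\in\Theta$ and $t'\in T$. I claim that

$$\nu\text{ is consistent}\iff\nu[h]=0\ \text{ for all }h\in\mathcal H.\tag{1}$$

Let $\rho$ be the marginal of $\nu$ on $\Theta$. The equations on the right of (1) say that $\rho P=\rho$ and that $\sum_a\nu(a,t,\theta)=\rho(\theta)\pi(t\mid\theta)$ for all $t,\theta$. A consistent $\nu$ has $\rho=\psi$ and so satisfies them.

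For the converse, it suffices to show that $\rho P=\rho$ forces $\rho=\psi$. Let $w:=\rho-\lambda\psi$, where $\lambda:=\min_\theta\rho(\theta)/\psi(\theta)$. Then $w\ge0$, $wP=w$, and $w(\theta')=0$ for some $\theta'$. Hence $0=w(\theta')\ge w(\theta)P^r(\theta,\theta')$ for all $\theta$ and $r$. Irreducibility gives $w=0$. Since $\rho$ and $\psi$ both sum to one, $\rho=\psi$.

*Averaging.* I claim that, almost surely,

$$Z^N[h]\to0\ \text{ for all }h\in\mathcal H.\tag{2}$$

As $\mathcal H$ is finite, it suffices to treat one $h$. Define the forecast errors

$$\xi^n:=\begin{cases}\mathbb 1\{\theta^{n+1}=\theta'\}-P(\theta^n,\theta')&\text{if }h=b_{\theta'},\\ h(x^n)&\text{if }h=c_{t',\theta'},\end{cases}$$

and let $M^N:=\frac1N\sum_{n=1}^N\xi^n$. Then $|Z^N[h]-M^N|\le1/N$, because the difference telescopes in the first case and is zero in the second.

We have $|\xi^n|\le1$. Moreover, $\mathbb E[\xi^n\mid\xi^1,\dots,\xi^{n-1}]=0$, by Assumption 1(i) in the first case and Assumption 1(ii) in the second. The cross terms in $\mathbb E[(M^N)^2]$ therefore vanish, and

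$$\mathbb E\big[(M^N)^2\big]\le 1/N.\tag{3}$$

So $\sum_{r\ge1}(M^{r^2})^2$ has finite expectation, and $M^{r^2}\to0$ almost surely. If $r^2\le N<(r+1)^2$, at most $2r$ terms have been added since period $r^2$, so $|M^N|\le|M^{r^2}|+2/r$. This proves (2).

*Comparison.* Fix a path on which (2) holds, and fix $\varepsilon\ge0$. For part (i), let $\mathcal E:=BCE(\varepsilon)$ and let $\mathcal G$ be the finite family of functions

$$g(a,t,\theta)=\gamma_i(k,a,\theta)\,\mathbb 1\{t_i=s,\ a_i=j\},$$

indexed by $(i,s,j,k)$. For part (ii), let $\mathcal E:=BCCE(\varepsilon)$ and drop the index $j$ and the condition $a_i=j$. In either case, the obedience constraints are $\nu[g]\le\varepsilon$ and the regrets are $(Z^N[g])^+$, for $g\in\mathcal G$. Define the total violation

$$F(\nu):=\sum_{g\in\mathcal G}\big(\nu[g]-\varepsilon\big)^++\sum_{h\in\mathcal H}\big|\nu[h]\big|.\tag{4}$$

The function $F$ is continuous and, by (1), its zero set is $\mathcal E$. Hence $\mathcal E$ is closed and is also the zero set of the continuous function $d(\cdot,\mathcal E)$.

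Two nonnegative continuous functions on the compact set $\Delta(X)$ that have the same zeros tend to zero along the same sequences. Indeed, on the compact set where one of them is at least $\delta>0$, the other is positive and hence bounded away from zero. Therefore

$$d(Z^N,\mathcal E)\to0\iff F(Z^N)\to0\iff\limsup_{N\to\infty}Z^N[g]\le\varepsilon\ \text{ for all }g\in\mathcal G,$$

where the second equivalence follows from (2) and (4). Since $\varepsilon\ge0$, the last condition is unchanged when $Z^N[g]$ is replaced by $(Z^N[g])^+$. It is thus ε-AIR in part (i) and ε-AER in part (ii). ■

**Remark 2.** Convergence in Definition 4 means that $Z^N$ eventually stays in every neighborhood of the equilibrium set. This is the meaning used in LMR's proof and given at the start of their Remark 2. That remark also restates convergence as $Z^N\in BCE(\varepsilon')$ for all large $N$, for each $\varepsilon'>\varepsilon$. The restatement is valid only if consistency is relaxed as well. Exact consistency at both $N$ and $N+1$ would make $Np$ and $(N+1)p$ integers for $p=\psi(\theta)\pi(t\mid\theta)$, which is impossible when $0<p<1$.

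## 4 Additional Results and Discussion

### 4.1 What Has Been Simplified?

Both proofs use the identity between regrets and obedience constraints, and both use compactness of $\Delta(X)$. They differ as follows.

| Task | LMR | This paper |
|---|---|---|
| State frequencies | Ergodic theorem, quoted | Balance equations and bound (3) |
| Signal frequencies | Recurrence and the strong law along visit times, quoted | The same bound (3) |
| Joint frequencies | Factorization and a product of limits | Included in the linear equations (1) |
| Necessity and sufficiency | A subsequence argument and a separate converse | One symmetric comparison |
| External regret | A second obedience argument | Deleting one condition in $\mathcal G$ |

Some averaging argument is unavoidable. If all payoffs are zero, then all regrets vanish, and Theorem 1 implies that the state frequencies converge almost surely to $\psi$. The theorem therefore contains the ergodic theorem for finite irreducible chains, including the strong law for coin tossing. The proof above delivers these results as special cases without assuming them.

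### 4.2 How Fast Is Convergence?

LMR observe in their Section 6.2 that the speed of convergence depends on the players' algorithms. The function $F$ shows that, up to constants and a sampling error, the expected distance to equilibrium depends on the algorithms only through the regret they incur.

**Proposition 1 (Rate of Convergence).** *Suppose Assumption 1 holds. Fix $\varepsilon\ge0$, let $(\mathcal E,\mathcal G)$ be either of the two pairs in the proof of Theorem 1, and let $e^N:=\sum_{g\in\mathcal G}(Z^N[g]-\varepsilon)^+$ be the total regret in excess of $\varepsilon$. There is a constant $C>0$, depending only on the one-shot game, $P$, and $\varepsilon$, such that for all $N$,*

$$C^{-1}\,\mathbb E[e^N]\;\le\;\mathbb E\big[d(Z^N,\mathcal E)\big]\;\le\;C\big(\mathbb E[e^N]+N^{-1/2}\big).$$

The proof is in Appendix A. For example, if all expected internal regrets are $O(N^{-1/2})$, then so is the expected distance from $Z^N$ to $BCE(0)$. The proposition does not bound the size of $C$.

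## 5 Concluding Remarks

In a finite game with an irreducible Markov state and freshly drawn signals, the equilibrium set is described by two finite families of linear conditions. States and signals satisfy the balance equations in the long run almost surely, whatever the players do. The obedience inequalities hold in the long run exactly when regrets are asymptotically at most ε. Once the equilibrium set is written in this way, LMR's theorem follows from one second-moment bound and one use of compactness.

## A Proof of Proposition 1

Write $D:=d(\cdot,\mathcal E)$. I first show that, for some $K>0$,

$$K^{-1}F\le D\le KF\quad\text{on }\Delta(X).\tag{5}$$

If $\mathcal E$ were empty, both functions would be positive and continuous on a compact set, and (5) would follow. So let $\mathcal E$ be nonempty. The left inequality holds for all large $K$, because $F$ is Lipschitz and vanishes on $\mathcal E$.

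For the right inequality, split $\Delta(X)$ according to the weak signs of the affine functions $\nu[g]-\varepsilon$ and $\nu[h]$. This covers $\Delta(X)$ by finitely many polytopes, on each of which $F$ is affine. Choose $K$ so large that $D\le KF$ at all of their finitely many vertices. This is possible because $D$ vanishes wherever $F$ does. The function $D$ is convex, since $\mathcal E$ is convex. On each polytope, $D-KF$ is therefore convex and nonpositive at the vertices, hence nonpositive throughout. This proves (5).

By (4), $F(Z^N)=e^N+\sum_{h\in\mathcal H}|Z^N[h]|$. By (3) and the bound $|Z^N[h]-M^N|\le1/N$, each $h\in\mathcal H$ satisfies $\mathbb E\,|Z^N[h]|\le2N^{-1/2}$. Evaluating (5) at $Z^N$ and taking expectations gives the result with $C:=2|\mathcal H|K$. ■
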